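# The Exact Number of Deterministic Linear Samples for Batches of Signals Sparse in an Arbitrary Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A random matrix compresses the signals that are sparse in any one given orthonormal basis. Amini and Marvasti showed that no fixed matrix does so in all orthonormal bases. We show that this obstruction disappears when enough signals are sampled jointly, and we find the exact cost. Let $T$ signals in $\mathbb C^n$ be $k$-sparse, with unrelated supports, in a common orthonormal basis known only to the decoder. The least number of fixed linear samples that determine every such batch, in every basis, is
$$\min\{nT,\ nR+2kT-R(R+1)/2\},$$
where $R$ is the largest integer with $R\le n$ and $R(R+1)/2\le 2kT$. Continuous nonlinear sampling never saves more than a factor of $4$. When $T/k\to\infty$ and $kT/n^2\to0$, its saving tends to exactly $\sqrt2$, and polynomials of degree two attain it. For $T\ge 2k$, logarithmic factors more samples allow stable reconstruction by $\ell_1$ minimization in all bases. The samplers are shown to exist but are not given in closed form.

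## 1. Introduction

A vector $x\in\mathbb C^n$ is $k$-sparse in the orthonormal basis $\Psi$ if $\Psi^Hx$ has at most $k$ nonzero entries. Compressed sensing recovers such vectors stably from about $k\log(n/k)$ random linear samples [4, 7]. The distribution of the sampling matrix need not depend on $\Psi$, which is used only for reconstruction [2]. However, the guarantee concerns a basis fixed before the matrix is drawn. Deterministic designs such as [5] are likewise tied to one basis.

Amini and Marvasti [1] asked whether one deterministic sampler can serve all orthonormal bases. They proved that a linear sampler needs $n$ samples even for $k=1$. For $k\ge2$ they proved that any sampler, linear or not, must be injective on all of $\mathbb C^n$. Their positive result is a discontinuous sampler for $k=1$.

A device, however, usually acquires many signals from the same source, and these share a sparsity basis. We determine the limits of deterministic sampling for a batch of $T$ such signals. Theorem 1 gives the minimal number $m_{\rm lin}$ of linear samples for all $n$, $k$ and $T$. For $n\ge4k-1$ it reads as follows.

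| Batch size | $m_{\rm lin}$ |
|---|---|
| $T<4k$ | $nT$ (no compression) |
| $4k\le T\le n(n+1)/(4k)$ | $2n\sqrt{kT}+O(n)$, and less than $nT$ |
| $T\ge n(n+1)/(4k)$ | $2kT+n(n-1)/2$ |

So compression begins at exactly $4k$ signals, however large $n$ is. The cost per signal tends to $2k$, which is also the cost when the basis is known.

Theorem 2 answers, for continuous samplers, the question of [1] about nonlinearity. The gain is at most $4$ for all parameters, and it tends to $\sqrt2$ in the range $k\ll T\ll n^2/k$. Theorem 3 treats quantized samples.

Joint sampling of several signals appears in distributed and Kronecker compressed sensing [3, 9], without a guarantee for all bases at once. In blind compressed sensing [12] the decoder also lacks the basis, which is a different problem. Coding a whole matrix so as to be independent of an unknown linear transformation is an idea from universal network coding [18].

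The closest exact results that we know concern complex low-rank matrices, where the answer is the dimension of the set of differences [17, 20]. Here that dimension count gives the bound $2kT+n(n-1)/2$, which is far from optimal when $kT\ll n^2$. We improve on it with samplers whose parts have widely separated scales. Our lower bounds extend the Borsuk–Ulam argument for continuous encoders [6] by means of characteristic classes.

## 2. Preliminaries

Let $1\le k\le n$ and $T\ge1$. The signals are the columns of $X\in\mathbb C^{n\times T}$. Let $\Sigma_k$ be the set of $n\times T$ matrices with at most $k$ nonzero entries in each column.

A sampler $f:\mathbb C^{n\times T}\to\mathbb C^m$ is **universal** if it is injective on $\Psi\Sigma_k$ for every unitary $\Psi$. We write $m_{\rm lin}$ and $m_{\rm cont}$ for the least $m$ among complex-linear and among continuous universal samplers. Some regularity is needed because, as noted in [1], an arbitrary function can store everything in one number.

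Since $\Sigma_k-\Sigma_k=\Sigma_{2k}$, a linear sampler is universal exactly when its kernel meets every $\Psi\Sigma_{2k}$ only in $0$.

We write $\Delta(r)=r(r+1)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_1$ is the sum of the moduli of the entries, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.

**Lemma 1.** *Let $\kappa$ be a positive integer and let $\tau_1,\dots,\tau_r\in\{1,\dots,T\}$ have sum at most $\kappa T$. There are sets $J_a\subset\{1,\dots,T\}$ with $|J_a|=\tau_a$ and the following property. If $v_1,\dots,v_r\in\mathbb C^n$ are pairwise orthogonal, possibly zero, and $y_a$ is a row vector supported in $J_a$, then $\sum_a v_ay_a\in\Psi\Sigma_\kappa$ for some unitary $\Psi$.*

*Proof.* Write the sequence $1,\dots,T$ down $\kappa$ times and cut off consecutive pieces $J_a$ of lengths $\tau_a$. Each index lies in at most $\kappa$ pieces. Normalize the nonzero $v_a$ and complete them to an orthonormal basis $\Psi$. ∎

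We use standard facts on semialgebraic sets [8]. Dimension, always meaning real dimension for such sets, is preserved by closure and is not increased by semialgebraic maps. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, the fibre dimension formula gives the following.

**Counting principle.** Consider a semialgebraic family of subsets of a vector space $V$, indexed by a set of dimension at most $a$. If every member has real codimension greater than $a$, then their union has dimension less than $\dim_{\mathbb R} V$. In particular, finitely many such unions cannot cover $V$.

## 3. Linear Sampling for Batches of $k$-sparse Signals

**Theorem 1.** *Let $R$ be the largest integer with $R\le n$ and $\Delta(R)\le2kT$. Then*
$$m_{\rm lin}=\min\{nT,\ nR+2kT-\Delta(R)\}.\tag{1}$$

We first show that fewer samples fail, and then give a sampler that attains (1).

### 3.1 Necessity

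Put $r=\min\{R,T\}$ and $e=\min\{2kT-\Delta(r),\ r(T-r)\}$. Then $nr+e$ equals the right side of (1). This is immediate if $R\ge T$ or $R=n$. Otherwise maximality of $R$ gives $2kT-\Delta(R)\le R<n$, so $e=2kT-\Delta(R)$ and $nR+e<nT$.

Choose integers $T-r\ge\lambda_1\ge\dots\ge\lambda_r\ge0$ with sum $e$, and set
$$\tau_a=\lambda_a+r+1-a .$$
These numbers lie in $\{1,\dots,T\}$ and have sum $e+\Delta(r)\le2kT$. Take the sets $J_a$ of Lemma 1 with $\kappa=2k$.

Let $M=\prod_a\mathbb P(\mathbb C^{J_a})$. Let $\ell_a$ be the tautological line bundle of the $a$-th factor, and let $x_a=-c_1(\ell_a)$. The bundle
$$E=\bigoplus_{a=1}^r\mathbb C^n\otimes\ell_a$$
has rank $nr$. Its elements are tuples of matrices $X_a=v_ay_a$ with $y_a\in\ell_a$. Let $\pi:\mathbb P(E)\to M$ be the bundle of lines in $E$, and let $h=c_1(\mathcal O(1))$. Then
$$\dim_{\mathbb C}\mathbb P(E)=nr-1+\sum_a(\tau_a-1)=(nr+e-1)+\binom r2 .$$

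Suppose that $f$ is linear with $m<nr+e$ samples. After adding zero samples we may assume $m=nr+e-1$. The map $(X_a)\mapsto f(\sum_aX_a)$ is linear on each line, so it defines a section of $\mathcal O(1)^{\oplus m}$.

For $a<b$, the expression
$$\frac{X_a^HX_b}{\sum_c\|X_c\|^2}=\frac{(v_a^Hv_b)\,y_a^Hy_b}{\sum_c\|X_c\|^2}\tag{2}$$
is unchanged when the tuple is multiplied by a nonzero scalar. It is therefore a continuous section of $\pi^*(\bar\ell_a\otimes\ell_b)$, a line bundle with Chern class $x_a-x_b$. Taking the $y_a$ nonzero, it vanishes exactly when $v_a\perp v_b$.

The direct sum of all these bundles has top Chern class $h^m\prod_{a<b}(x_a-x_b)$. By the Segre class formula [11, §§3.1–3.2], $\pi_*h^{nr-1+j}$ is the part of degree $j$ of
$$c(E)^{-1}=\prod_a(1-x_a)^{-n}.$$
Also $\prod_{a<b}(x_a-x_b)=\det(x_a^{r-b})$, and integration over $M$ extracts the coefficient of $\prod_a x_a^{\tau_a-1}$. Hence
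$$\int_{\mathbb P(E)}h^m\prod_{a<b}(x_a-x_b)=\det\big(\gamma_{\lambda_a-a+b}\big)_{a,b=1}^r ,$$
where $\gamma_j=\binom{n+j-1}{j}$ for $j\ge0$ and $\gamma_j=0$ for $j<0$. By the Jacobi–Trudi identity [14, Ch. I], this determinant is the number of semistandard tableaux of shape $\lambda$ with entries in $\{1,\dots,n\}$. It is positive because $r\le n$.

The sections therefore have a common zero. At this zero the $v_a$ are pairwise orthogonal, and $X=\sum_aX_a$ satisfies $f(X)=0$ and $\|X\|^2=\sum_a\|X_a\|^2>0$. By Lemma 1, $X\in\Psi\Sigma_{2k}$ for some $\Psi$. So $f$ is not universal.

### 3.2 Sufficiency

The identity map uses $nT$ samples. We may therefore assume $R<T$ and look for a sampler with $nR+e$ samples, where now $e=2kT-\Delta(R)$.

Let $W=[w_1,\dots,w_R]$ be the $T\times R$ Vandermonde matrix $W_{tj}=t^{j-1}$. For linear maps $B_j:\mathbb C^{n\times T}\to\mathbb C^n$ and $L:\mathbb C^{n\times T}\to\mathbb C^e$, and for $\varepsilon>0$, define
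$$f_\varepsilon(X)=\Big(\big(Xw_j-\varepsilon^{R+1-j}B_j(X)\big)_{j=1}^R,\ L(X)\Big).\tag{3}$$
The map $X\mapsto XW$ mixes the signals and not their coordinates, so it commutes with $\Psi$. The powers of $\varepsilon$ will force a coefficient matrix in the kernel to have many long rows.

Call sets $J_1,\dots,J_n\subset\{1,\dots,T\}$ a *pattern* if their sizes $d_i$ have sum at most $2kT$. For a pattern, put $I=\{i:d_i>R\}$.

**Lemma 2.** *The maps $B_j$ and $L$ can be chosen so that, for every pattern and every unitary $\Psi=[\psi_1,\dots,\psi_n]$, no nonzero matrix $Y$ satisfies all of the following:*

1. *$Y=\sum_{i\in I}\psi_is_i$, where the row $s_i$ is supported in $J_i$ and $s_iW=0$;*
2. *$L(Y)=0$;*
3. *$B_j(Y)\in\operatorname{span}\{\psi_i:d_i\ge j\}$ for $1\le j\le R$.*

*Proof.* Suppose that such a $Y$ exists. Put $\rho=|I|\ge1$ and $g=\sum_{i\in I}(d_i-R)\ge\rho$. Define
$$F_{R+1}=\operatorname{span}\{\psi_i:i\in I\},\qquad F_j=F_{j+1}+\mathbb C\,B_j(Y),\qquad q_j=\dim_{\mathbb C} F_j .$$
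Then $q_{R+1}=\rho$ and $q_j-q_{j+1}\in\{0,1\}$. Condition 3 gives $q_j\le\#\{i:d_i\ge j\}$, and so
$$g+\sum_{j=1}^Rq_j\le\sum_id_i\le2kT.\tag{4}$$
If $q_1\ge R+1$, then $R+1\le n$ and $q_j\ge R+2-j$ for all $j$. Now (4) gives $\Delta(R+1)\le2kT$, contrary to the choice of $R$. Thus $q_1\le R$.

There are finitely many patterns and finitely many sequences $(q_j)$ with these properties. Fix one of each. We bound the set of $(B,L)$ for which they occur.

A *configuration* consists of the orthogonal lines $\mathbb C\psi_i$, $i\in I$, together with a line $\mathbb CY$ satisfying condition 1. Any $R$ rows of $W$ are independent, so $s_i$ ranges over a complex space of dimension $d_i-R$. The configurations therefore form a set of real dimension $2(D-1)$, where
$$D=\sum_{p=1}^{\rho}(n-p)+g .$$

Fix a configuration. Since $Y\ne0$, the linear map $(B,L)\mapsto(B_1(Y),\dots,B_R(Y),L(Y))$ is onto. Choose the values $B_R(Y),\dots,B_1(Y)$ in this order. An index with $q_j=q_{j+1}$ confines $B_j(Y)$ to $F_{j+1}$, which imposes $n-q_j$ complex conditions. At the remaining indices, $q_j$ takes each of the values $\rho+1,\dots,q_1$ once. So the $(B,L)$ that give $L(Y)=0$ and the prescribed $(q_j)$ have real codimension at least $2K$, where
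$$K=e+\sum_{j=1}^R(n-q_j)-\sum_{p=\rho+1}^{q_1}(n-p).$$
By (4) and $q_1\le R\le n$,
$$K-D\ \ge\ nR-\Delta(R)-\sum_{p=1}^{q_1}(n-p)=\sum_{p=q_1+1}^{R}(n-p)\ \ge\ 0 .$$
Hence $2K>2(D-1)$, and the counting principle applies. ∎

Fix $B_j$ and $L$ as in Lemma 2. We claim that $f_\varepsilon$ is universal for all small $\varepsilon$.

If not, then along a sequence $\varepsilon\to0$ there are matrices $X_\varepsilon=\Psi_\varepsilon S_\varepsilon$ of norm one, with $\Psi_\varepsilon$ unitary, $S_\varepsilon\in\Sigma_{2k}$ and $f_\varepsilon(X_\varepsilon)=0$. Pass to a subsequence on which the row supports of $S_\varepsilon$ form a fixed pattern, $\Psi_\varepsilon\to\Psi$ and $S_\varepsilon\to S$. The matrix $Y=\Psi S$ has norm one, and $L(Y)=0$. The rows of $S_\varepsilon$ satisfy
$$s_{i,\varepsilon}\,w_j=\varepsilon^{R+1-j}\,\psi_{i,\varepsilon}^HB_j(X_\varepsilon).\tag{5}$$
In the limit, $s_iW=0$ for every $i$.

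Now let $d_i\le R$. The rows $J_i$ and the first $d_i$ columns of $W$ form an invertible matrix. So equations (5) with $j\le d_i$ give
$$\|s_{i,\varepsilon}\|=O(\varepsilon^{R+1-d_i}),$$
which also holds trivially when $d_i=0$. Thus $s_i=0$, and condition 1 holds.

Inserting this estimate in (5) for $d_i<j\le R$ gives $\psi_{i,\varepsilon}^HB_j(X_\varepsilon)=O(\varepsilon^{j-d_i})$. Hence $B_j(Y)\perp\psi_i$ whenever $d_i<j$, which is condition 3. This contradicts Lemma 2, and Theorem 1 is proved. ∎

For example, $1000$ signals of length $1000$ that are $5$-sparse in a common basis need exactly $140130$ linear samples. Sampling them one at a time needs $10^6$.

## 4. General Continuous Sampling

**Theorem 2.** *For all $n$, $k$ and $T$,*
$$m_{\rm lin}/4\le m_{\rm cont}\le m_{\rm lin}.$$
*If $T\ge2k$, then*
$$n\sqrt{2kT}-\tfrac32n\ \le\ m_{\rm cont}\ \le\ n\sqrt{2kT}+4nk^{3/4}T^{1/4}+18kT .\tag{6}$$
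*The upper bound in (6) holds with polynomials of degree at most two in the real and imaginary parts of the entries. Consequently $m_{\rm lin}/m_{\rm cont}\to\sqrt2$ when $T/k\to\infty$ and $kT/n^2\to0$.*

### 4.1 Necessity

Let $r$ be the largest integer with $r\le T$ and $\Delta(r)\le kT$. We show that
$$m_{\rm cont}\ge nr.\tag{7}$$
Build $M$ and $E$ as in Section 3.1, now with $\tau_a=r+1-a$ and $\kappa=k$. Let $P$ be the bundle of *real* lines in $E$. Let $\xi$ be its tautological line bundle and $z$ the first Stiefel–Whitney class of $\xi$.

Let $f$ be continuous with $m<nr$ samples, and write $X=\sum_aX_a$. The map $f(X)-f(-X)$ is odd on the unit sphere bundle of $E$, so it defines a section of $\xi^{\oplus2m}$. Adding the sections (2), we get a section of a real bundle whose top Stiefel–Whitney class is
$$z^{2m}\prod_{a<b}(x_a-x_b)\pmod 2 .$$
Since $x_a^{r+1-a}=0$ on $M$, the product equals $\prod_ax_a^{r-a}$, the nonzero top class of $M$. By the Leray–Hirsch theorem [13], $H^*(P;\mathbb F_2)$ is free over $H^*(M;\mathbb F_2)$ with basis $1,z,\dots,z^{2nr-1}$. So the class is nonzero, and the section has a zero [15].

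At this zero, $X\ne0$ and $f(X)=f(-X)$. By Lemma 1, $X$ and $-X$ lie in the same set $\Psi\Sigma_k$. This proves (7).

If $r<T$, then $\Delta(r+1)>kT$ gives $r>\sqrt{2kT}-3/2$. If $r=T\ge2k$, then $r\ge\sqrt{2kT}$. This proves the lower bound in (6).

We turn to the factor $4$. If $r=T$, then (7) gives $m_{\rm cont}=m_{\rm lin}=nT$. Otherwise $2kT<2\Delta(r+1)\le\Delta(3r)$, so $R<3r$. There are two cases.

1. If $R<n$, then $m_{\rm lin}\le n(R+1)\le3nr\le3m_{\rm cont}$.
2. If $R=n$, then $m_{\rm lin}\le2kT+n(n-1)/2\le4kT$. Also $m_{\rm cont}\ge kT$ by invariance of domain, because $\Sigma_k$ contains a complex subspace of dimension $kT$.

### 4.2 Sufficiency

The Gram matrix $X^HX$ is unchanged by a unitary change of basis. We first show that samplers of the form (3) can exclude any small family of Gram matrices from their kernel.

**Lemma 3.** *Let $d\ge1$ be an integer. Let $\mathcal G$ be a semialgebraic set of positive semidefinite $T\times T$ matrices, of dimension at most $2d$ and closed under positive scaling. There is a linear sampler with at most $n(\sqrt{2d}+1)+5d$ samples whose kernel contains no $X\ne0$ with $X^HX\in\mathcal G$.*

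*Proof.* We may assume that $\mathcal G$ is closed. Put $\mathcal X=\{X:X^HX\in\mathcal G\}$. Let $\mu$ be the least positive integer with $\Delta(\mu)>d$. Then $\mu\le\sqrt{2d}+1$ and $\mu^2\le4d$. If $\mu\ge T$, the identity map suffices, so assume $\mu<T$.

We use (3) with $\mu$ in place of $R$, with $e=d+\mu^2\le5d$, and with a new matrix $W$. The positive constants $c_i$ below do not depend on $X$ or $\varepsilon$.

*Choice of $B$ and $L$.* We require every nonzero $X\in\mathcal X\cap\ker L$ to satisfy
$$\operatorname{rank}[X,B_1(X),\dots,B_\mu(X)]\ge\mu+1 .$$
If this fails, all these columns lie in a subspace $F$ of complex dimension $p=\min\{\mu,n\}$. A matrix with columns in $F$ is determined by its Gram matrix up to a unitary map of $F$. So the pairs $(F,X)$ form a set of dimension at most $2p(n-p)+2d+p^2$. Each pair imposes $2\mu(n-p)+2e$ real conditions on $(B,L)$, which is a larger number. The counting principle gives the required maps.

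If $n\le\mu$, this means that $\mathcal X\cap\ker L$ has no nonzero element, and we are done. Otherwise, by compactness,
$$\sigma_{\mu+1}\big([X,B_1(X),\dots,B_\mu(X)]\big)\ge c_1\tag{8}$$
for all $X\in\mathcal X\cap\ker L$ of norm one.

*Choice of $W$.* For $G\in\mathcal G$, select semialgebraically a unitary $Q(G)$ that diagonalizes $G$ with the eigenvalues in nonincreasing order. The closure $\mathcal Q$ of the set of these matrices is compact and has dimension at most $2d$. For fixed $Q$, the equations
$$(Q^HW)_{ij}=0\qquad(i+j\le\mu+1)$$
are $\Delta(\mu)>d$ independent complex conditions on $W\in\mathbb C^{T\times\mu}$. So some $W$ satisfies this system for no $Q\in\mathcal Q$. By compactness, for each $Q\in\mathcal Q$ one of these entries has modulus at least $c_2$.

With $Q=Q(X^HX)$ we have $\|Xw_j\|^2=\sum_i\sigma_i(X)^2|(Q^HW)_{ij}|^2$. So every $X\in\mathcal X$ has an index $j\le\mu$ with
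$$\|Xw_j\|\ge c_2\,\sigma_{\mu+1-j}(X).\tag{9}$$

*Choice of $\varepsilon$.* Let $\varepsilon\le1$, and suppose that $X\in\mathcal X$ has norm one and $f_\varepsilon(X)=0$. Take $j$ as in (9). From (3),
$$\sigma_{\mu+1-j}(X)\le c_3\,\varepsilon^{\mu+1-j}.$$
Now delete the $j$ columns $B_1(X),\dots,B_j(X)$ in (8). By interlacing, the remaining matrix has $\sigma_{\mu+1-j}\ge c_1$. This matrix equals
$$X\,[\,\mathrm{Id},\ \varepsilon^{-(\mu-j)}w_{j+1},\ \dots,\ \varepsilon^{-1}w_\mu\,],$$
and the second factor has norm $O(\varepsilon^{-(\mu-j)})$. Hence
$$\sigma_{\mu+1-j}(X)\ge c_4\,\varepsilon^{\mu-j}.$$
The two estimates are incompatible for small $\varepsilon$. ∎

A difference of two sparse batches has up to $2kT$ complex parameters. Quadratic samples will reduce this number to about $kT$, which explains the factor $\sqrt2$.

Let $T\ge2k$, and put
$$\theta=k^{3/4}T^{1/4},\qquad u=\lfloor\theta\rfloor,\qquad N=\Big\lfloor\frac{2kT}{u+1}\Big\rfloor,\qquad d=kT+kN .$$
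Consider the pairs $(A,A')$ of $N\times T$ matrices that have $k$-sparse columns and satisfy $A^HA=A'^HA'$. The two matrices have the same kernel. So if a set of at most $N$ columns spans the column space of $A$, then $A'$ is determined by $A$ and by its own columns in those positions. These pairs therefore form a semialgebraic set of dimension at most $2kT+2kN=2d$.

Let $\mathcal G$ be the set of the matrices $(A-A')^H(A-A')$. Our sampler has three parts:
$$f_1(X)=\Gamma(X^HX),\qquad f_2(X)=XV,\qquad f_3(X)=\text{the sampler of Lemma 3 for }\mathcal G .$$
Here $V$ is the $T\times u$ Vandermonde matrix. The map $\Gamma:\mathbb C^{T\times T}\to\mathbb C^{2kT+1}$ is linear and vanishes on no nonzero matrix $S^HS-S'^HS'$ with $S,S'\in\Sigma_k$. These differences form a set of dimension at most $4kT$, so $\Gamma$ exists by the counting principle.

Suppose that $X=\Psi S$ and $X'=\Psi S'$ have the same samples, where $S,S'\in\Sigma_k$. The first part gives $S^HS=S'^HS'$.

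The second part gives $(S-S')V=0$. So each nonzero row of $S-S'$ has at least $u+1$ nonzero entries, and $S$ and $S'$ differ in at most $N$ rows. Remove the rows in which they agree, and pad with zeros to $N$ rows. This gives a pair $(A,A')$ as above, so $(X-X')^H(X-X')\in\mathcal G$. The third part now forces $X=X'$.

It remains to count the samples. We have $d\le kT(1+2k/\theta)\le3kT$, and
$$\sqrt{2d}\le\sqrt{2kT}\,(1+k/\theta)=\sqrt{2kT}+\sqrt2\,\theta .$$
The total is at most
$$(2kT+1)+n\theta+n\big(\sqrt{2kT}+\sqrt2\,\theta+1\big)+15kT\ \le\ n\sqrt{2kT}+4n\theta+18kT .$$
This proves (6). When $T/k\to\infty$ and $kT/n^2\to0$, (6) gives $m_{\rm cont}\sim n\sqrt{2kT}$, while (1) gives $m_{\rm lin}\sim2n\sqrt{kT}$. Theorem 2 is proved. ∎

Lemma 3 also applies to models other than sparsity. Let $\mathcal M\subset\mathbb C^{n\times T}$ be any semialgebraic cone of dimension at most $2d$. Applying the lemma to the Gram matrices of $\mathcal M-\mathcal M$ gives one linear map, with at most $2n\sqrt d+n+10d$ samples, that is injective on $\Psi\mathcal M$ for every unitary $\Psi$. By Theorem 1, the leading constant $2$ cannot be lowered.

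## 5. Quantization of the Samples

We have no useful bound on the conditioning of (3). At the cost of logarithmic factors, standard width estimates give a sampler that tolerates quantization and approximate sparsity. In this section $C$ denotes absolute constants.

**Theorem 3.** *Let $T\ge2k$. There is a linear sampler $f$, given by a matrix with orthonormal rows, with*
$$m\le C\Big(n\sqrt{kT\log(2T/k)}+kT\log(2n/k)\Big)$$
*and the following property. For every unitary $\Psi$, every $X$, and every $y$ with $\|y-f(X)\|\le\delta$, each minimizer $\hat X$ of $\|\Psi^H\hat X\|_1$ subject to $\|y-f(\hat X)\|\le\delta$ satisfies*
$$\|\hat X-X\|\le\frac{\beta}{\sqrt{kT}}+5\sqrt{n/k}\;\delta .$$
*Here $\beta$ is the $\ell_1$ norm of $\Psi^HX$ after its $kT$ entries of largest modulus are removed.*

*Proof.* Let $\omega(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle$ be the Gaussian width. For an integer $1\le u\le T$, let $K_u=\{w\in\mathbb R^T:\|w\|_1\le1,\ \|w\|\le u^{-1/2}\}$. We use three known facts.

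- **(a)** There is a subspace $F\subset\mathbb R^T$ of codimension at most $Cu\log(2T/u)$ on which $\|w\|\le\|w\|_1/\sqrt u$ (Kashin and Garnaev–Gluskin; see [10]).
- **(b)** An $n\times T$ standard Gaussian matrix $G$ satisfies $\mathbb E\sup_{w\in K_u}\|Gw\|\le C(\sqrt{n/u}+\sqrt{\log(2T/u)})$. This is Chevet's inequality [19] combined with the width of $K_u$ [16].
- **(c)** For a bounded symmetric set $Z$ in a real Euclidean space and an integer $p\ge1$, some subspace of codimension at most $p$ meets $Z$ only in vectors of norm at most $C\omega(Z)/\sqrt p$ (the $M^*$ bound [19]).

Put $s=kT$. Let $Z$ be the set of the matrices $\operatorname{Re}(\Psi S)$, where $\Psi$ is unitary, $\|S\|_1\le1$, and the rows $s_i$ of $S$ lie in the complexification $F_{\mathbb C}$. Uniformly in $\Psi$,
$$\langle G,\operatorname{Re}(\Psi S)\rangle\le\sum_i\|Gs_i^\top\|\le2\sup_{w\in K_u}\|Gw\| .$$
By (b) and (c), some subspace $F'\subset\mathbb R^{n\times T}$ of codimension at most $Cs(n/u+\log(2T/u))$ meets $Z$ only in matrices of norm at most $1/(8\sqrt s)$.

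Let $\mathcal N$ consist of the matrices in $F'_{\mathbb C}$ whose rows lie in $F_{\mathbb C}$. Let $f$ have orthonormal rows and kernel $\mathcal N$. If $Y\in\mathcal N$ is nonzero, the rows of $\Psi^HY$ also lie in $F_{\mathbb C}$. So the real and imaginary parts of $Y/\|\Psi^HY\|_1$ belong to $Z\cap F'$, and
$$\|Y\|\le\frac{\|\Psi^HY\|_1}{4\sqrt s}\qquad\text{for every unitary }\Psi.\tag{10}$$

The number of samples is at most $C\big((nu+s)\log(2T/u)+ns/u\big)$. Choose
$$u=\Big\lceil\max\big\{s/n,\ \sqrt{s/\log(2T/k)}\big\}\Big\rceil .$$
The maximum lies between $1$ and $T$. Moreover $s\le nu$ and $T/u\le\min\{n/k,\,T/k\}$. These inequalities give the stated bound on $m$.

Finally, let $D=\hat X-X$. Its distance from $\mathcal N$ is at most $2\delta$. Apply (10) to its projection on $\mathcal N$, and use $\|\cdot\|_1\le\sqrt{nT}\,\|\cdot\|$ on the remainder. This gives
$$\|D\|\le\frac{\|\Psi^HD\|_1}{4\sqrt s}+\frac52\sqrt{n/k}\;\delta .$$
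Splitting $\|\Psi^H\hat X\|_1\le\|\Psi^HX\|_1$ over the $s$ largest entries of $\Psi^HX$ and the other entries gives $\|\Psi^HD\|_1\le2\sqrt s\,\|D\|+2\beta$. The last two inequalities prove the theorem. ∎

## 6. Conclusions

One deterministic sampler can compress signals that are sparse in an arbitrary common orthonormal basis, provided that it samples enough of them together and the decoder knows the basis. We have found the exact number of linear samples for all $n$, $k$ and $T$. In the range $k\ll T\ll n^2/k$ it is asymptotically $2n\sqrt{kT}$. In the same range the best continuous sampler uses asymptotically $n\sqrt{2kT}$ samples and can be taken quadratic.

Two questions remain. In general we determine $m_{\rm cont}$ only within a factor of $4$. We also do not know an explicit, efficiently decodable sampler that attains (1).
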